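# Ridge Regression Converges to the Ridgelet Spectrum: A Proof by One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ridgelet transform describes where the parameters of a trained two-layer network lie. Sonoda, Ishikawa and Ikeda showed that, when the hidden parameters are equidistributed, the ridge regression solution converges to a ridgelet spectrum as the width, the sample size and the parameter domain grow. We give a short, self-contained proof of their result. We keep the optimality condition as a pair of linear equations, so that the distance from any trial solution to the minimizer is bounded by two residuals. Each of the three limits then follows by substituting a trial solution for which one residual is exactly zero. The same inequality gives explicit error bounds and removes the boundedness assumptions on the target function and the input density.

## 1 INTRODUCTION

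A convergence theorem for neural network training is most informative when it identifies the limit. For two-layer networks a natural candidate is the *ridgelet transform* (Murata, 1996; Candès, 1998), which maps a function to the coefficients of an infinitely wide network representing it. However, many different coefficient functions represent the same target, so it is not evident that training selects this one.

Sonoda, Ishikawa and Ikeda (2021a), hereafter SII, proved that ridge regression does select a ridgelet spectrum. For a target $f$, an input density $p$ and a regularization parameter $\beta$, the limit is $R[pf/(\beta+p)]$. Three limits are involved: in the width $d$, the sample size $N$, and the size $A$ of the parameter domain. SII start from the formula $(\beta+S^*S)^{-1}S^*[f]$ for the minimizer, where $S$ maps coefficients to networks, and analyze $S^*S$ separately for each limit.

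In this study, we avoid forming $S^*S$. Introducing the scaled fitting error $u$ as a second unknown turns the optimality condition into

$$\beta u+S[\gamma]=f,\qquad \gamma=S^*[u].$$

The first equation does not involve the data distribution, and the second does not involve the hidden parameter distribution. Hence a solution still satisfies one equation exactly when one of these distributions is changed. What remains to be estimated is the error in a single integral of a fixed function.

Specifically, this study

- proves both main theorems of SII from one elementary inequality, without quoting any of their results;
- bounds the remainder term explicitly, and gives a bound at finite $A$, $d$ and $N$ for randomly drawn hidden parameters; and
- extends the result to every absolutely continuous input distribution $P$ and every $f\in L^2(P)$.

The inequality itself is a known duality gap estimate. Our contribution is the reduction of the whole theorem to it.

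Section 2 introduces the operators. Section 3 states the inequality and the main theorems, and Section 4 gives two further consequences. Section 5 compares the proof with earlier work, and Section 6 concludes. Appendix A contains the complete proof of the main theorems, and Appendix B proves the statements of Section 4.

**Notations.** Fix $T>0$, and put $\mathbb T:=\mathbb R/T\mathbb Z$ and $\omega_n:=2\pi n/T$. Hidden parameters $z=(a,b)$ range over $\Omega:=\mathbb R^m\times\mathbb T$, which carries the measure $da\,db$. The restriction of this measure to $\Omega_A:=[-A,A]^m\times\mathbb T$ is $\mu_A$, and its mass is $C_0:=(2A)^mT$.

Functions are Borel and, apart from Fourier transforms, real valued. The norm and inner product of $L^2(\nu)$ are $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$. The subscripts $\mathbb R^m$ and $\Omega$ refer to $dx$ and $da\,db$. Our Fourier conventions are

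$$\widehat\sigma(n):=\frac1T\int_{\mathbb T}\sigma(t)e^{i\omega_nt}\,dt,\qquad \varphi^\sharp(\xi):=\int_{\mathbb R^m}\varphi(x)e^{-ix\cdot\xi}\,dx.$$

## 2 RIDGELET TRANSFORM ON THE TORUS

This section recalls the setting of SII and the one fact from ridgelet analysis that we need.

### 2.1 Periodic Activation Function

Throughout, the activation function satisfies the hypotheses of the main theorems of SII.

**Assumption 2.1.** The function $\sigma:\mathbb T\to\mathbb R$ is bounded, continuous almost everywhere, and *admissible*:

$$\widehat\sigma(0)=0,\qquad T^{m+1}\sum_{n\ne0}\frac{|\widehat\sigma(n)|^2}{|n|^m}=1.$$

We write $\sigma_x(z):=\sigma(a\cdot x-b)$. For fixed $x$ and $a$, the values of $b$ for which $\sigma$ is discontinuous at $a\cdot x-b$ form a null set. Hence every $\sigma_x$ is continuous $\mu_A$-almost everywhere.

### 2.2 Integral Representation of Neural Networks

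**Definition 2.2.** Let $\lambda$ and $Q$ be finite Borel measures on $\Omega$ and $\mathbb R^m$. For $\gamma\in L^2(\lambda)$ and $v\in L^2(Q)$, put

$$S_\lambda[\gamma](x):=\int\gamma(z)\sigma_x(z)\,d\lambda(z),\qquad R_Q[v](z):=\int v(x)\sigma_x(z)\,dQ(x).$$

The function $S_\lambda[\gamma]$ is a two-layer network, of finite width when $\lambda$ has finite support. Both integrals exist at every point. By the Cauchy–Schwarz inequality they define bounded operators between $L^2(\lambda)$ and $L^2(Q)$, and by Fubini's theorem

$$\langle S_\lambda[\gamma],v\rangle_Q=\langle\gamma,R_Q[v]\rangle_\lambda. \tag{1}$$

### 2.3 Ridgelet Transform

The ridgelet transform of $\varphi\in L^1(\mathbb R^m)$ is

$$R[\varphi](z):=\int_{\mathbb R^m}\varphi(x)\sigma_x(z)\,dx.$$

In particular, $R_P[v]=R[pv]$ when $P$ has density $p$.

**Lemma 2.3 (Plancherel Formula).** *For $\varphi,\psi\in L^1(\mathbb R^m)\cap L^2(\mathbb R^m)$,*

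$$\langle R[\varphi],R[\psi]\rangle_\Omega=\langle\varphi,\psi\rangle_{\mathbb R^m}.$$

This formula is due to SII, who deduce it from a reconstruction formula. Appendix A.1 proves it directly. We need neither the reconstruction formula nor the extension of $R$ to $L^2(\mathbb R^m)$.

## 3 MAIN RESULTS

Let $P$ be a probability measure on $\mathbb R^m$ with density $p$, let $\beta>0$, and fix an everywhere defined function $f\in L^2(P)$. This covers the setting of SII, where $p$ is bounded and $f\in L^2(\mathbb R^m)$. Let $x_1,x_2,\dots$ be i.i.d. with law $P$, and put

$$P_N:=\frac1N\sum_{i=1}^N\delta_{x_i},\qquad g:=\frac{pf}{\beta+p}.$$

Since $|g|\le p|f|/\beta$ and $g^2\le pf^2/(4\beta)$, we have $g\in L^1(\mathbb R^m)\cap L^2(\mathbb R^m)$.

**Main Claim (Theorems 3.3 and 3.4).** The coefficients $\gamma^*_{N,d}$ of a width-$d$ network trained on $N$ samples satisfy

$$\lim_{N\to\infty}\lim_{d\to\infty}\gamma^*_{N,d}=R[g]+\Delta_A$$

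in the sense of weak convergence of measures, and $\|\Delta_A\|_{\mu_A}\to0$ as $A\to\infty$. The two theorems carry the same numbers as in SII.

### 3.1 Square Loss Minimization

Let $Q$ and $\lambda$ be finite Borel measures with $f\in L^2(Q)$, and let $\alpha>0$. By *problem* $(Q,\lambda,\alpha)$ we mean the minimization of

$$J(\gamma):=\|f-S_\lambda[\gamma]\|_Q^2+\alpha\|\gamma\|_\lambda^2,\qquad\gamma\in L^2(\lambda).$$

**Lemma 3.1 (Two-Residual Inequality).** *Problem $(Q,\lambda,\alpha)$ has a unique minimizer. There are a representative $\gamma^\circ$ of it and a function $u^\circ\in L^2(Q)$ such that, at every point,*

$$\alpha u^\circ+S_\lambda[\gamma^\circ]=f,\qquad\gamma^\circ=R_Q[u^\circ]. \tag{2}$$

*Moreover, every trial pair $(v,\gamma)\in L^2(Q)\times L^2(\lambda)$ satisfies*

$$\boxed{\;\|\gamma^\circ-\gamma\|_\lambda^2\le\frac1\alpha\big\|f-\alpha v-S_\lambda[\gamma]\big\|_Q^2+\big\|\gamma-R_Q[v]\big\|_\lambda^2.\;} \tag{3}$$

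We call $(u^\circ,\gamma^\circ)$ the *optimal pair*. Inequality (3) holds because the cross terms of the two squares cancel by (1). Since (2) holds everywhere, the optimal pair of one problem can serve as a trial pair for another, even when the measures of the two problems are mutually singular.

**Continuous Population Risk Minimizer.** We write $(u^*,\gamma^*)$ for the optimal pair of $(P,\mu_A,\beta)$. It depends on $A$.

**Finite Empirical Risk Minimizer.** Given $z_1,\dots,z_d\in\Omega_A$ and $\beta_d>0$, put $\lambda_d:=(C_0/d)\sum_{j=1}^d\delta_{z_j}$. We write $\gamma^*_{N,d}$ for the minimizer of $(P_N,\lambda_d,\beta_d)$. The points $z_j$ may depend arbitrarily on $d$, $N$ and the sample. Thus we cover both random features and networks optimized over the hidden parameters, subject to the same hypothesis as in SII.

**Assumption 3.2.** For each $N$, the measures $\lambda_d$ converge weakly to $\mu_A$ as $d\to\infty$.

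### 3.2 Explicit Representation of Continuous Minimizer

The part of the spectrum lying outside the parameter domain has norm

$$\tau_A:=\Big(\int_{\Omega\setminus\Omega_A}|R[g]|^2\,da\,db\Big)^{1/2}.$$

Lemma 2.3 gives $R[g]\in L^2(\Omega)$, so $\tau_A\to0$ as $A\to\infty$.

**Theorem 3.3.** *Suppose that $p$ is bounded. Then, for every $A>0$,*

$$\gamma^*=R\Big[\frac{pf}{\beta+p}\Big]+\Delta_A,\qquad\|\Delta_A\|_{\mu_A}\le\sqrt{\frac{\|p\|_\infty}{\beta}}\;\tau_A.$$

*In particular, $\|\Delta_A\|_{\mu_A}\to0$ as $A\to\infty$.*

SII state the convergence for bounded $f\in L^2(\mathbb R^m)$, without an explicit bound.

System (2) also explains the form of the answer. If $S_{\mu_A}$ inverted $R$ exactly, the system would reduce to $\beta u+pu=f$. This suggests the trial pair $(f/(\beta+p),R[g])$, which is the one used in the proof.

### 3.3 Convergence of Finite Minimizers

**Theorem 3.4.** *Fix $A>0$. Suppose that Assumption 3.2 holds and that $\beta_d\to\beta$. Then, almost surely, every bounded continuous function $h$ on $\Omega_A$ satisfies*

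$$\lim_{N\to\infty}\lim_{d\to\infty}\int h\,\gamma^*_{N,d}\,d\lambda_d=\int h\,\gamma^*\,d\mu_A.$$

The proofs of the two theorems consist of three substitutions into (3).

| Limit | Problem | Trial pair | Residual equal to zero | What controls the other residual |
|---|---|---|---|---|
| $A\to\infty$ | $(P,\mu_A,\beta)$ | $(f/(\beta+p),R[g])$ | second | the tail $\tau_A$ |
| $d\to\infty$ | $(P_N,\lambda_d,\beta_d)$ | optimal pair of $(P_N,\mu_A,\beta)$ | second | $N$ scalar integrals |
| $N\to\infty$ | $(P_N,\mu_A,\beta)$ | $(u^*,\gamma^*)$ | first | one sample mean |

## 4 FURTHER CONSEQUENCES

The results of this section are not used in the proof of the main theorems.

### 4.1 Finite Width and Finite Sample

Substituting the first trial pair directly into the finite problem treats the three limits at once.

**Corollary 4.1.** *Suppose that $p$ is bounded and $\beta_d=\beta$. Let $z_1,\dots,z_d$ be i.i.d. uniform on $\Omega_A$ and independent of the sample. Then*

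$$\mathbb E\,\big\|\gamma^*_{N,d}-R[g]\big\|_{\lambda_d}^2\le\frac{\|p\|_\infty}{\beta}\,\tau_A^2+\frac{C_0\|\sigma\|_\infty^2\|f\|_P^2}{\beta^2}\Big(\frac1{4d}+\frac1N\Big).$$

Thus, for random features, the outer weights approach the sampled ridgelet spectrum in mean square whenever $A\to\infty$ and $A^m/\min(d,N)\to0$. The width need not exceed the sample size.

### 4.2 Unbounded Densities

A different trial pair removes the assumption on $p$, at the cost of the explicit bound.

**Proposition 4.2.** *For every probability density $p$ and every $f\in L^2(P)$, we have $\|\gamma^*-R[g]\|_{\mu_A}\to0$ as $A\to\infty$.*

Theorem 3.4 does not assume that $p$ is bounded, so the whole Main Claim holds in this generality.

## 5 RELATED WORKS

The closest work is SII, and we know of no later proof of their theorem. We take from them the setting, the candidate $R[g]$, and the use of $(P_N,\mu_A,\beta)$ as an intermediate problem. They too insert candidates into an optimality condition, namely $(\beta+S^*S)[\gamma]=S^*[f]$. Our simplification comes from leaving $S$ and $S^*$ uncomposed. The table compares the two proofs, with appendix numbers referring to SII.

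| Step | SII | Present proof |
|---|---|---|
| Minimizer | Square root and inverse of $\beta+S^*S$ (B) | Riesz representation |
| Plancherel formula | Reconstruction formula by a double limit, then extension to $L^2$ (C.2) | Parseval in $b$, Plancherel in $a$ |
| $A\to\infty$ | Hilbert-valued integrals, an auxiliary Fourier multiplier, and a second Plancherel-type identity obtained from a fourfold integral (C.5) | (3), Lemma 2.3 and Cauchy–Schwarz |
| $d\to\infty$ | Single, double and triple Riemann sums involving the kernel of $S^*S$ (C.7) | (3) and $N$ scalar limits |
| $N\to\infty$ | Resolvent identity and the strong law in Banach spaces (C.4) | (3) and the scalar strong law |

**Ridgelet Analysis.** Sonoda et al. (2018) noted the adjoint relation (1) and expressed the minimizer as a modified ridgelet transform with an implicitly defined kernel. Later studies treat the null space and minimum-norm solution of $S[\gamma]=f$ (Sonoda et al., 2021b), other architectures (Sonoda et al., 2024), and Hilbert space inputs (Sonoda et al., 2026). The Fourier slice identity in Appendix A.1 is listed in the appendix of SII. Deriving a Plancherel formula from such an identity is standard; see, for example, Sonoda et al. (2026).

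**Duality Gap Estimates.** The right side of (3) is the duality gap of ridge regression divided by $\alpha$. Error identities of this kind go back to Prager and Synge (1947). After rescaling, the identity in Appendix A.2 is the error equality of Anjam and Pauly (2016) for mixed approximations of coercive equations. Ribeiro and Richtárik (2018) study the primal–dual optimality conditions of ridge regression for algorithmic purposes.

**Kernel Methods and Random Features.** The special case (6) below is the familiar bound on the sample error of regularized least squares by one empirical mean, as in Smale and Zhou (2007). Celentano et al. (2021) use dual variables to study the infinite-width limit of random feature interpolation. The variance computation for Corollary 4.1 is the sampling argument used by Barron (1993). Rudi and Rosasco (2017) bound the prediction risk of random feature ridge regression, whereas Corollary 4.1 concerns the coefficients.

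## 6 CONCLUSION

We have derived the convergence of ridge regression to the ridgelet spectrum from three substitutions into one inequality. The proof also separates the hypotheses. Admissibility and the density of $P$ are used only for $A\to\infty$, almost-everywhere continuity of $\sigma$ only for $d\to\infty$, and independence of the sample only for $N\to\infty$. As in SII, equidistribution of the hidden parameters is a hypothesis, and we do not claim that training produces it.

## References

- I. Anjam and D. Pauly (2016). Functional a posteriori error control for conforming mixed approximations of coercive problems with lower order terms. *Comput. Methods Appl. Math.* 16(4), 609–631.
- A. R. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39(3), 930–945.
- E. J. Candès (1998). *Ridgelets: Theory and Applications.* PhD thesis, Stanford University.
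- M. Celentano, T. Misiakiewicz and A. Montanari (2021). Minimum complexity interpolation in random features models. arXiv:2103.15996.
- A. Klenke (2014). *Probability Theory: A Comprehensive Course*, 2nd ed. Springer.
- N. Murata (1996). An integral representation of functions using three-layered networks and their approximation bounds. *Neural Networks* 9(6), 947–956.
- W. Prager and J. L. Synge (1947). Approximations in elasticity based on the concept of function space. *Quart. Appl. Math.* 5, 241–269.
- A. A. Ribeiro and P. Richtárik (2018). The complexity of primal-dual fixed point methods for ridge regression. arXiv:1801.06354.
- A. Rudi and L. Rosasco (2017). Generalization properties of learning with random features. *NeurIPS*. arXiv:1602.04474.
- S. Smale and D.-X. Zhou (2007). Learning theory estimates via integral operators and their approximations. *Constr. Approx.* 26, 153–172.
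- S. Sonoda, I. Ishikawa, M. Ikeda, K. Hagihara, Y. Sawano, T. Matsubara and N. Murata (2018). The global optimum of shallow neural network is attained by ridgelet transform. arXiv:1805.07517.
- S. Sonoda, I. Ishikawa and M. Ikeda (2021a). Ridge regression with over-parametrized two-layer networks converge to ridgelet spectrum. *AISTATS*. arXiv:2007.03441.
- S. Sonoda, I. Ishikawa and M. Ikeda (2021b, revised 2026). Ghosts in neural networks: existence, structure and role of infinite-dimensional null space. arXiv:2106.04770.
- S. Sonoda, I. Ishikawa and M. Ikeda (2024). A unified Fourier slice method to derive ridgelet transform for a variety of depth-2 neural networks. arXiv:2402.15984.
- S. Sonoda, L. Galimberti, Y. Xu, I. Ishikawa and M. Ikeda (2026). Constructive universal approximation by infinite-dimensional neural networks via Gaussian-weighted ridgelet transform. arXiv:2610.24293.

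## A PROOFS

Besides basic integration theory, we use the classical Parseval and Plancherel theorems, the Riesz representation theorem, and the strong law of large numbers for integrable real random variables. We also use the following part of the portmanteau theorem (Klenke, 2014, Theorem 13.16, applied after dividing by the common mass $C_0$).

**(W)** If $\lambda_d\to\mu_A$ weakly, then $\int\phi\,d\lambda_d\to\int\phi\,d\mu_A$ for every bounded Borel function $\phi$ that is continuous $\mu_A$-almost everywhere.

### A.1 Lemma 2.3

Fubini's theorem and the substitution $t=a\cdot x-b$ give

$$\frac1T\int_{\mathbb T}R[\varphi](a,b)\,e^{-i\omega_nb}\,db=\widehat\sigma(n)\,\varphi^\sharp(\omega_na).$$

Apply Parseval's identity in $b$, substitute $\xi=\omega_na$, and use admissibility:

$$\|R[\varphi]\|_\Omega^2=T\sum_{n\ne0}|\widehat\sigma(n)|^2\int_{\mathbb R^m}|\varphi^\sharp(\omega_na)|^2\,da=\frac{\|\varphi^\sharp\|_{\mathbb R^m}^2}{(2\pi)^m}. \tag{4}$$

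By Plancherel's theorem the right side is $\|\varphi\|_{\mathbb R^m}^2$. Polarization gives the lemma. ∎

### A.2 Lemma 3.1

Write $S=S_\lambda$. The form $B(\gamma,\eta):=\langle S[\gamma],S[\eta]\rangle_Q+\alpha\langle\gamma,\eta\rangle_\lambda$ is an inner product on $L^2(\lambda)$ equivalent to the usual one. By the Riesz theorem there is $\gamma^\circ$ with $B(\gamma^\circ,\eta)=\langle f,S[\eta]\rangle_Q$ for all $\eta$. Then $J(\gamma)=B(\gamma-\gamma^\circ,\gamma-\gamma^\circ)+\text{const}$, so $\gamma^\circ$ is the unique minimizer.

Define $u^\circ:=(f-S[\gamma^\circ])/\alpha$ at every point. By (1), the equation for $\gamma^\circ$ says that $\gamma^\circ=R_Q[u^\circ]$ holds $\lambda$-almost everywhere. We take $R_Q[u^\circ]$ as the representative. This changes no value of $S[\gamma^\circ]$, so (2) holds everywhere.

Now put $w:=u^\circ-v$ and $e:=\gamma^\circ-\gamma$. By (2), the right side of (3) equals

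$$\frac1\alpha\|\alpha w+S[e]\|_Q^2+\|R_Q[w]-e\|_\lambda^2=\alpha\|w\|_Q^2+\frac1\alpha\|S[e]\|_Q^2+\|R_Q[w]\|_\lambda^2+\|e\|_\lambda^2,$$

because the cross terms $2\langle w,S[e]\rangle_Q$ and $-2\langle R_Q[w],e\rangle_\lambda$ cancel by (1). This is at least $\|e\|_\lambda^2$. ∎

### A.3 Theorem 3.3

Let $v:=f/(\beta+p)\in L^2(P)$. Then $f-\beta v=pv=g$, and so $R_P[v]=R[g]$. Inequality (3) for problem $(P,\mu_A,\beta)$ and the trial pair $(v,R[g])$ reads

$$\|\gamma^*-R[g]\|_{\mu_A}^2\le\frac1\beta\|r\|_P^2,\qquad r:=g-S_{\mu_A}[R[g]]\in L^2(P).$$

Since $p$ is a bounded probability density, $pr\in L^1(\mathbb R^m)\cap L^2(\mathbb R^m)$. By (1), Lemma 2.3 and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|r\|_P^2&=\langle g,pr\rangle_{\mathbb R^m}-\langle R[g],R[pr]\rangle_{\mu_A}=\int_{\Omega\setminus\Omega_A}R[g]\,R[pr]\,da\,db\\&\le\tau_A\|pr\|_{\mathbb R^m}\le\tau_A\|p\|_\infty^{1/2}\|r\|_P.\end{aligned}$$

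Hence

$$\|r\|_P\le\|p\|_\infty^{1/2}\,\tau_A, \tag{5}$$

which proves the theorem. ∎

### A.4 Theorem 3.4

Let $(u_N,\gamma_N)$ be the optimal pair of $(P_N,\mu_A,\beta)$.

**The limit in $d$.** Fix $N$ and the sample. The function $\gamma_N=R_{P_N}[u_N]$ is a linear combination of $\sigma_{x_1},\dots,\sigma_{x_N}$, so it is bounded and continuous $\mu_A$-almost everywhere. Inequality (3) for problem $(P_N,\lambda_d,\beta_d)$ and the trial pair $(u_N,\gamma_N)$ reads

$$\|\gamma^*_{N,d}-\gamma_N\|_{\lambda_d}^2\le\frac1{\beta_dN}\sum_{i=1}^N\Big|f(x_i)-\beta_du_N(x_i)-\int\gamma_N\sigma_{x_i}\,d\lambda_d\Big|^2.$$

By (W), the expression in the $i$-th absolute value tends to $f(x_i)-\beta u_N(x_i)-S_{\mu_A}[\gamma_N](x_i)$, which is zero by (2). So the left side tends to zero. Since $\|h\|_{\lambda_d}\le C_0^{1/2}\|h\|_\infty$, the Cauchy–Schwarz inequality and (W) give

$$\lim_{d\to\infty}\int h\,\gamma^*_{N,d}\,d\lambda_d=\lim_{d\to\infty}\int h\,\gamma_N\,d\lambda_d=\int h\,\gamma_N\,d\mu_A.$$

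**The limit in $N$.** Inequality (3) for problem $(P_N,\mu_A,\beta)$ and the trial pair $(u^*,\gamma^*)$ reads

$$\|\gamma_N-\gamma^*\|_{\mu_A}\le\Big\|\gamma^*-\frac1N\sum_{i=1}^Nu^*(x_i)\sigma_{x_i}\Big\|_{\mu_A}. \tag{6}$$

We have $u^*\in L^1(P)$. For each $z$, the strong law therefore shows that the sample mean in (6) tends almost surely to $R_P[u^*](z)=\gamma^*(z)$. By Fubini's theorem, almost surely this convergence holds for $\mu_A$-almost every $z$.

The sample means are bounded, uniformly in $z$ and $N$, by $\sup|\sigma|\cdot\sup_NN^{-1}\sum_{i\le N}|u^*(x_i)|$. This is almost surely finite, again by the strong law. By bounded convergence, the right side of (6) tends to zero almost surely. On that event, $\int h\gamma_N\,d\mu_A\to\int h\gamma^*\,d\mu_A$ for every $h$. ∎

## B PROOFS OF FURTHER CONSEQUENCES

We keep the notation $v=f/(\beta+p)$ and $r=g-S_{\mu_A}[R[g]]$.

### B.1 Corollary 4.1

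Inequality (3) for problem $(P_N,\lambda_d,\beta)$ and the trial pair $(v,R[g])$ reads

$$\|\gamma^*_{N,d}-R[g]\|_{\lambda_d}^2\le\frac1\beta\|g-S_{\lambda_d}[R[g]]\|_{P_N}^2+\|R[g]-R_{P_N}[v]\|_{\lambda_d}^2.$$

For fixed $x$, the value $S_{\lambda_d}[R[g]](x)$ is the average of the $d$ i.i.d. variables $C_0R[g](z_j)\sigma_x(z_j)$. Each has mean $S_{\mu_A}[R[g]](x)$ and, by Lemma 2.3, second moment at most $C_0\|\sigma\|_\infty^2\|g\|_{\mathbb R^m}^2$.

For fixed $z$, the value $R_{P_N}[v](z)$ is the average of $N$ i.i.d. variables. Each has mean $R[g](z)$ and second moment at most $\|\sigma\|_\infty^2\|v\|_P^2$.

The measures $P_N$ and $\lambda_d$ are independent, and $\lambda_d$ has mass $C_0$. The expectation of the right side is therefore at most

$$\frac1\beta\Big(\|r\|_P^2+\frac{C_0\|\sigma\|_\infty^2\|g\|_{\mathbb R^m}^2}{d}\Big)+\frac{C_0\|\sigma\|_\infty^2\|v\|_P^2}{N}.$$

It remains to use (5), $\|g\|_{\mathbb R^m}^2\le\|f\|_P^2/(4\beta)$ and $\|v\|_P\le\|f\|_P/\beta$. ∎

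### B.2 Proposition 4.2

Extend functions on $\Omega_{A'}$ by zero, and consider the linear subspace

$$V:=\{(S_{\mu_{A'}}[\gamma],\gamma):A'>0,\ \gamma\in L^2(\mu_{A'})\}\subset L^2(P)\oplus L^2(\Omega).$$

Since $|g|\le|f|$, the pair $(g,R[g])$ belongs to this direct sum. We claim that it lies in the closure of $V$.

Let $(w,\eta)$ be orthogonal to $V$. By (1), $R[pw]=-\eta$ almost everywhere, so $R[pw]\in L^2(\Omega)$. The derivation of (4) uses only $\varphi\in L^1(\mathbb R^m)$, so it shows that $(pw)^\sharp$ is square integrable. Its inverse $L^2$ Fourier transform agrees with $pw$ as a tempered distribution, and hence $pw\in L^2(\mathbb R^m)$. Lemma 2.3 now gives

$$\langle w,g\rangle_P+\langle\eta,R[g]\rangle_\Omega=\langle pw,g\rangle_{\mathbb R^m}-\langle R[pw],R[g]\rangle_\Omega=0.$$

This proves the claim.

Given $\varepsilon>0$, we can thus choose $A'$ and $\gamma\in L^2(\mu_{A'})$ with $\|g-S_{\mu_{A'}}[\gamma]\|_P<\varepsilon$ and $\|\gamma-R[g]\|_\Omega<\varepsilon$. For $A\ge A'$ we have $S_{\mu_A}[\gamma]=S_{\mu_{A'}}[\gamma]$. Inequality (3) for problem $(P,\mu_A,\beta)$ and the trial pair $(v,\gamma)$ then gives $\|\gamma^*-\gamma\|_{\mu_A}^2\le(1+1/\beta)\varepsilon^2$. Hence

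$$\|\gamma^*-R[g]\|_{\mu_A}\le\big(1+\sqrt{1+1/\beta}\,\big)\varepsilon\qquad\text{for all }A\ge A'.\qquad∎$$
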